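# Tight Last-Iterate Tail Bounds for SGD in the Smooth Interpolation Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the last iterate of constant-stepsize stochastic gradient descent (SGD) on $\beta$-smooth convex losses whose gradient noise at the optimum is zero or small. The fast rates of Attia et al. (2025) and Schliserman and Koren (2026) for this setting hold in expectation. Under the same assumptions, we determine the worst-case tail of the excess risk. Under interpolation, after $T$ steps with stepsize $0<\eta<2/\beta$ from initial distance $D$, the excess risk is at most
$$\frac{D^2}{\eta T}+\widetilde O\Big(\beta D^2\min\Big\{(\beta\eta)^2,\frac1{\delta T}\Big\}\Big)$$
with probability $1-\delta$. The second term improves both previously available tail bounds by a factor of $\beta\eta$. We prove a matching lower bound, and the two agree up to constants when $\beta\eta$ and $\delta$ are inverse polynomial in $T$. In particular, at confidence $1-1/T$ the best constant stepsize gives the rate $\Theta(T^{-2/3})$, whereas earlier results give $\widetilde O(T^{-1/2})$. We also obtain bounds that match up to logarithmic factors in the low-noise regime, assuming only finite variance at the optimum.

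## 1 Introduction

This paper concerns the reliability of a single run of SGD on the problem
$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_{z\sim\mathcal Z}[f(x;z)],$$
in which every loss $f(\cdot;z)$ is convex and $\beta$-smooth. The algorithm draws independent samples $z_t\sim\mathcal Z$, iterates
$$x_{t+1}=x_t-\eta\nabla f(x_t;z_t),$$
and outputs $x_T$. Noise is measured only at a minimizer $x^\star$, through $\sigma_\star^2:=\mathbb E\|\nabla f(x^\star;z)\|^2$. One speaks of *interpolation* when $\sigma_\star=0$ and of *low noise* when $\sigma_\star$ is small.

The expected risk of $x_T$ is now well understood. Attia et al. (2025) proved the rate $\widetilde O(1/T+\sigma_\star/\sqrt T)$ for a tuned stepsize, along with bounds that lose a factor $T^{\beta\eta/2}$ for general $\eta<2/\beta$. Schliserman and Koren (2026) replaced that factor by $\log^3T$.

These results say little about an individual run. Markov's inequality turns them into bounds that hold with probability $1-\delta$ at the price of a factor $1/\delta$, so they become vacuous at $\delta=1/T$. For the *average* iterate, Galli et al. (2026) showed that under interpolation the price is only $\log(1/\delta)$. They left the last iterate as a direction for future work. One can also apply the light-tailed analysis of Liu and Zhou (2024), but it does not use the fact that the noise vanishes at $x^\star$, and it gives $\widetilde O(1/\sqrt T)$.

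We close this gap by strengthening the two main theorems of Attia et al. (2025) to tail bounds, for the same algorithm, assumptions and range of stepsizes. We also show that every term in the new bounds is necessary.

**Table 1: Excess risk with probability $1-\delta$.** Here $\beta=\|x_1-x^\star\|=1$ and $\eta\le1/2$. Constants and logarithms are omitted.

| Setting | Reference | Iterate | Bound |
|---|---|---|---|
| $\sigma_\star=0$, given $\eta$ | Schliserman and Koren (2026)ᵃ | Last | $\frac1{\eta\delta T}$ |
| | Liu and Zhou (2024)ᵇ | Last | $\frac1{\eta T}+\eta$ |
| | **This paper (tight)** | Last | $\frac1{\eta T}+\min\{\eta^2,\frac1{\delta T}\}$ |
| $\sigma_\star=0$, tuned $\eta$, $\delta=\frac1T$ | Galli et al. (2026) | Average | $T^{-1}$ |
| | Liu and Zhou (2024)ᵇ | Last | $T^{-1/2}$ |
| | **This paper (tight)** | Last | $T^{-2/3}$ |
| $\sigma_\star<\infty$, tuned $\eta$ | Attia et al. (2025)ᵃ | Last | $\frac1{\delta T}+\frac{\sigma_\star}{\delta\sqrt T}$ |
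| | **This paper (tight)** | Last | $\min\{\frac1{\delta T},T^{-2/3}\}+\frac{\sigma_\star}{\sqrt{\delta T}}$ |

ᵃ Combined with Markov's inequality.
ᵇ Applied with noise level $O(\beta\|x_1-x^\star\|)$, which is valid along the trajectory under interpolation.

### 1.1 Summary of contributions

(i) Under interpolation, we bound every quantile of the last-iterate risk for all $0<\eta<2/\beta$ (Theorem 1). The term $D^2/(\eta T)$ carries no dependence on $\delta$. When $\beta\eta$ and $\delta$ are inverse polynomial in $T$, the bound has no logarithmic factors.

(ii) We extend the bound to the low-noise regime, with no tail assumption on the noise (Theorem 2).

(iii) We prove matching lower bounds with quadratic losses in two dimensions (Theorem 3). Together with the upper bounds, they identify the best constant stepsize as a function of the confidence level, and the worst-case size of every moment of the risk (Section 3).

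The improvement concerns tails and higher moments. We do not improve the first-moment bounds, which we use as tools. For $\beta\eta=\Theta(1)$ and $\sigma_\star=0$, our upper bound amounts to Markov's inequality, and the lower bound shows that this is unavoidable.

**Open problems.** We have not determined the logarithmic factors in Theorem 2, or in Theorem 1 when $\beta\eta=T^{-o(1)}$. Our proofs use independent samples and do not cover sampling without replacement.

### 1.2 Related work

**Last-iterate bounds in expectation.** The closest works are Attia et al. (2025) and Schliserman and Koren (2026), whose bounds are stated in Section 2. Garrigos et al. (2025) obtained the tuned rate independently. For least squares, see Varre et al. (2021) and Dereziński and Dong (2026).

**High-probability bounds.** Harvey et al. (2019), Liu and Zhou (2024) and Eldowa and Paudice (2024) treat the last iterate under uniform tail conditions on the noise. Galli et al. (2026) assume only interpolation, or sub-Gaussian noise at $x^\star$, but their convex results concern averaging. Another approach changes the algorithm by clipping gradients (Gorbunov et al., 2020; Liu, 2026).

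**Heavy tails.** Rare, large additive noise is known to produce polynomial tails for SGD (Sadiev et al., 2023; Li et al., 2026) and to slow its almost sure convergence (Ou et al., 2026). Our lower bound for the additive term uses this mechanism. The lower bound under interpolation instead has bounded gradients along the trajectory. It uses a pair of lines, in the spirit of the two-task examples of Evron et al. (2022).

**Moreau envelopes.** Our potential is a Moreau envelope whose parameter shrinks to zero at the horizon. This idea is due to Grimmer and Shen (2026) and Condat and Richtárik (2026), who use it to bound the expected risk. It is related to the moving comparator of Zamani and Glineur (2023), and Ou et al. (2026) also use a time-varying envelope. We combine it with truncation in the style of Fuk and Nagaev (1971), the exponential supermartingale of Freedman (1975), and a first-exit argument as in Gorbunov et al. (2020).

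## 2 Last-iterate tail analysis in low-noise regimes

We first fix notation, then state the results and describe the argument.

**Problem setup.** Each $f(\cdot;z):\mathbb R^d\to\mathbb R$ is convex with a $\beta$-Lipschitz gradient. The objective $F$ has a minimizer $x^\star$, and $\sigma_\star<\infty$. The point $x_1$ is deterministic, $T\ge2$, $0<\eta<2/\beta$ and $\delta\in(0,1)$. We write
$$\Delta(x):=F(x)-F(x^\star),\qquad D:=\|x_1-x^\star\|,\qquad \ell:=\log\frac{eT}{\delta},\qquad \omega:=\frac2{2-\beta\eta}.$$
The letters $c,C$ denote positive universal constants that may change between occurrences, and $C_k$ depends only on $k$. The notation $\widetilde O$ hides powers of $\ell$ and $\omega$.

We use two known results. If $\sigma_\star=0$ and $t\ge2$, then Attia et al. (2025, Theorem 1) give
$$\mathbb E\Delta(x_t)\le\frac{3D^2}{\eta(2-\beta\eta)\,t^{1-\beta\eta/2}}.\tag{1}$$
For any $\sigma_\star<\infty$ and $t\ge1$, Schliserman and Koren (2026, Theorem 1) give
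$$\mathbb E\Delta(x_t)\le1056\Big(\frac{D^2}{\eta(2-\beta\eta)^3t}+\frac{\eta\sigma_\star^2}{(2-\beta\eta)^4}\Big)\log^3(et).\tag{2}$$

### 2.1 Main results

**Theorem 1 (tail bound in the interpolation regime).** *Suppose $\sigma_\star=0$. With probability at least $1-\delta$,*
$$\Delta(x_T)\le\frac{D^2}{\eta T}+C\beta D^2\min\Big\{(\beta\eta)^2\ell^2,\ \frac{\omega^3\ell^4}{\delta T}\Big\}.\tag{3}$$
*If moreover $\beta\eta\le T^{-1/k}$ and $\delta\ge T^{-k}$ for some $k\ge1$, then with probability at least $1-\delta$,*
$$\Delta(x_T)\le\frac{D^2}{\eta T}+C_k\,\beta D^2\min\Big\{(\beta\eta)^2,\ \frac1{\delta T}\Big\}.\tag{4}$$
*In particular:*

*(i) for $\eta=T^{-1/3}/\beta$ and any $k\ge1$, we have $\Delta(x_T)\le C_k\beta D^2T^{-2/3}$ with probability at least $1-T^{-k}$;*

*(ii) for $\eta=\eta_\delta:=\max\{\delta,T^{-1/3}\}/\beta$, we have $\Delta(x_T)=\widetilde O(\beta D^2\rho)$ with probability at least $1-\delta$, where $\rho:=\min\{1/(\delta T),T^{-2/3}\}$.*

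For the low-noise regime, let $G\in[\sigma_\star,\infty]$ be an almost sure bound on $\|\nabla f(x^\star;z)\|$. Since $G=\infty$ is allowed, this is not an additional assumption. Define $R^2:=D^2+\eta^2\sigma_\star^2T$ and
$$Q:=\frac{R^2}{\eta T}+\beta R^2\min\Big\{(\beta\eta)^2,\frac1{\delta T}\Big\}+\min\Big\{\beta\eta^2G^2,\frac{\eta\sigma_\star^2}{\delta}\Big\}.$$

**Theorem 2 (tail bound in the low-noise regime).** *With probability at least $1-\delta$,*
$$\Delta(x_T)\le C\omega^4\ell^6\,Q.$$
*In particular, with the same probability and for $D>0$:*

*(i) for $\eta=\min\{\eta_\delta,\ D\sqrt\delta/(\sigma_\star\sqrt T)\}$, we have $\Delta(x_T)=\widetilde O\big(\beta D^2\rho+\sigma_\star D/\sqrt{\delta T}\big)$;*

*(ii) for $G<\infty$ and $\eta=\min\{\eta_\delta,\ D/(G\sqrt T)\}$, we have $\Delta(x_T)=\widetilde O\big(\beta D^2\rho+GD/\sqrt T\big)$.*

Markov's inequality applied to (2) gives $\widetilde O(R^2/(\eta\delta T))$. Since $Q\le4R^2/(\eta\delta T)$, Theorem 2 is never weaker, up to logarithms. The next result shows that $Q$ is the correct quantity.

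**Theorem 3 (lower bound).** *Fix parameters $\beta,D,\sigma_\star,G$ as above, with $\delta\le1/200$ and $8/(\beta T)\le\eta<2/\beta$. There is an instance with convex $\beta$-smooth quadratic losses in dimension at most two, and initial distance $D$, for which*
$$\Pr\big(\Delta(x_T)\ge cQ\big)>\delta.$$
*Its gradient noise at the optimum has variance at most $\sigma_\star^2$ and norm at most $G$.*

The instance may depend on all the parameters. Taking $\sigma_\star=0$ shows that (4) is tight up to the constant $C_k$. For the excluded stepsizes $\eta<8/(\beta T)$, even noiseless gradient descent has worst-case risk $\Omega(\beta D^2)$; see (13).

### 2.2 Proof outline

We describe the argument for Theorem 1, with $\beta=1$ and $g_t:=\nabla f(x_t;z_t)$. Complete proofs are in Section 4.

**Starting point: an envelope that sharpens over time.** Let $M_r$ be the Moreau envelope of $\Delta$. The potential $\Phi_t=M_{\eta(T-t)}(x_t)$ starts below $D^2/(2\eta T)$ and ends at $\Delta(x_T)$. The update at time $t$ meets the curvature
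$$L_t:=\frac1{1+\eta(T-t-1)}.$$
Its effective squared size is therefore $L_t\eta^2\|g_t\|^2$, which never exceeds $\eta^2D^2$. The usual regret analysis charges the final update about $\eta D^2$ instead.

**Step (i): paying for the variance with the drift.** The variance of $g_t$ scales with $\Delta(x_t)$, which can be much larger than $\Phi_t$. We retain two negative terms in the drift of $\Phi_t$. One is proportional to $\Delta-M_r$ and pays for this excess. The other is proportional to $\|\nabla M_r\|^2$ and pays for the rest of the martingale variance.

**Step (ii): reducing to the largest update.** An exponential supermartingale then shows that, up to logarithms, the risk is at most $D^2/(\eta T)$ plus
$$J:=\max_{t<T}L_t\eta^2\|g_t\|^2.$$

**Step (iii): bounding the largest update.** A union bound over $t$ gives $J\lesssim D^2\log T/(\delta T)$. To remove the logarithm, we freeze the iterate over windows in which $T-t$ changes by a factor $1/\eta$. The frozen gradients are identically distributed, so each window costs a constant. For polynomially small $\eta$, there are only constantly many windows.

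## 3 Extensions and implications

Throughout this section $\sigma_\star=0$. The corollaries are proved in Appendix A.

### 3.1 The best stepsize for a given confidence

Let $\varepsilon^\star(T,\delta)$ be the infimum of all $\varepsilon$ for which some $\eta\in(0,2/\beta)$ guarantees $\Pr(\Delta(x_T)>\varepsilon\beta D^2)\le\delta$ on every interpolating instance.

**Corollary 4.** *Fix $a\in(0,1)$. For all sufficiently large $T$:*

*(i) if $T^{-2}\le\delta\le T^{-a}$, then $\varepsilon^\star=\Theta\big(\min\{1/(\delta T),T^{-2/3}\}\big)$, with constants depending only on $a$;*

*(ii) if $\delta=T^{-k}$ with $2\le k\le\sqrt T$, then $\varepsilon^\star=\Theta\big((k/T)^{2/3}\big)$, with universal constants.*

The average iterate attains $O(\log(e/\delta)/T)$ (Galli et al., 2026). With constant stepsizes, the two outputs are therefore polynomially separated at high confidence, although their expected risks agree up to logarithms.

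### 3.2 Higher moments

**Corollary 5.** *Fix $p\ge1$ and let $8/(\beta T)\le\eta\le1/\beta$. Up to factors depending on $p$ and powers of $\log T$, the worst-case value of $(\mathbb E[\Delta(x_T)^p])^{1/p}$ is*
$$\frac{D^2}{\eta T}+\beta D^2\,\frac{(\beta\eta)^{2-2/p}}{T^{1/p}}.$$

The case $p=1$ is the known rate in expectation. Tuning $\eta$ gives $T^{-(2p-1)/(3p-2)}$, which is $T^{-3/4}$ for $p=2$.

### 3.3 Random projections and the Kaczmarz method

Let $K_z$ be closed convex sets with a common point, and let $\Pi_z$ be the projection onto $K_z$. The relaxed update $x_{t+1}=(1-\eta)x_t+\eta\Pi_{z_t}(x_t)$ is SGD on the convex $1$-smooth losses $\frac12\operatorname{dist}^2(x,K_z)$ (see Attia et al., 2025, Appendix A). By Theorem 1, the relaxation $\eta=T^{-1/3}$ gives mean squared distance to the sets at most $C_kD^2T^{-2/3}$, with probability at least $1-T^{-k}$.

When $\sigma_\star=0$, instance (14) below is the Kaczmarz method on two lines. Its analysis allows $\eta=1$. Thus exact projections can leave a residual of order $D^2$ with probability of order $1/T$.

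## 4 Proofs

Replacing $(f,\eta)$ by $(f/\beta,\beta\eta)$ preserves the iterates and divides both sides of each bound by $\beta$. We therefore take $\beta=1$. We also assume $R>0$, since otherwise $x_t=x^\star$ almost surely.

Write $f_t:=f(\cdot;z_t)$, $g_t:=\nabla f_t(x_t)$ and $\xi_t:=\nabla f_t(x^\star)$. Let $\mathbb E_t$ denote expectation given $z_1,\dots,z_{t-1}$. The quantities $L_t$ and $J$ are as in Section 2.2. For $\eta\le1$ and $t<T$,
$$L_t\le1,\qquad \eta L_t\le\frac1{T-t},\qquad \sum_{t<T}\eta L_t\le\ell.\tag{5}$$

Every convex $L$-smooth function $\phi$ satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac1{2L}\|\nabla\phi(y)-\nabla\phi(x)\|^2.$$
Adding the same inequality with $x,y$ exchanged gives cocoercivity: $\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle\ge\frac1L\|\nabla\phi(x)-\nabla\phi(y)\|^2$. Applying it instead to $f_t$ at $x^\star$ and $x_t$, and using $\mathbb E\xi_t=0$, gives
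$$\mathbb E_t\|g_t-\xi_t\|^2\le2\Delta(x_t),\qquad \mathbb E_t\|g_t\|^2\le4\Delta(x_t)+2\sigma_\star^2.\tag{6}$$
We also use that, for a random variable $W\ge0$ and a number $a>0$,
$$\sum_{n\ge1}\Pr(W>an)\le\mathbb EW/a.\tag{7}$$

### 4.1 Reduction to the largest update

The following lemma is the main tool.

**Lemma 1.** *Let $1\le u\le\ell$ and suppose $128e^{2u}\eta\ell\le1$. For a deterministic $j\ge0$, set*
$$\lambda:=\frac{D^2}{\eta T}+32e^{2u}\ell\,\eta\sigma_\star^2+64\Big(\frac\ell u\Big)^2j.$$
*Then $\Pr\big(\Delta(x_T)>\lambda\text{ and }J\le j\big)\le\delta$.*

We call the stepsize *small* if $\eta\ell\le10^{-3}$, and *large* otherwise. For small stepsizes, Lemma 1 applies with $u=1$.

The proof uses two technical lemmas, proved in Appendix B. Define $M_0:=\Delta$ and, for $r>0$,
$$M_r(x):=\min_y\Big\{\Delta(y)+\frac{\|x-y\|^2}{2r}\Big\}.$$

**Lemma 2.** *Let $r\ge0$, $L=1/(1+r)$ and $p=\nabla M_r(x)$. Then $M_r$ is convex and $L$-smooth, $0\le M_r\le\Delta$, and:*

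*(a) $\|p\|^2\le2LM_r(x)$ and $M_r(x)\le\frac L2\|x-x^\star\|^2$;*

*(b) $M_r(x)\le M_{r+\eta}(x)+\frac\eta2\|p\|^2$;*

*(c) $\langle p,\nabla F(x)\rangle\ge\frac34\|p\|^2+\frac L2\big(\Delta(x)-M_r(x)\big)$.*

**Lemma 3.** *Let $X_t\in\mathbb R$ and $Y_t\ge0$ be functions of $z_1,\dots,z_t$ with $\mathbb E_t[X_t^2+Y_t]<\infty$, and let $\theta,u>0$. With probability at least $1-\delta$, the following holds for every $n\le T$ such that $\theta X_t\le u$ and $\theta Y_t\le u$ for all $t<n$:*
$$\sum_{t<n}(X_t+Y_t)\le\sum_{t<n}\mathbb E_t\Big[X_t+e^{2u}\Big(\frac\theta2X_t^2+Y_t\Big)\Big]+\frac{\log(1/\delta)}\theta.$$

*Proof of Lemma 1.* Put $\kappa:=e^{2u}$, $\theta:=4\ell/\lambda$ and $\Phi_t:=M_{\eta(T-t)}(x_t)$. Then $\Phi_T=\Delta(x_T)$. By Lemma 2(a) and $\eta\le1$, we have $\Phi_1\le D^2/(2\eta T)\le\lambda/2$.

For $t<T$ and $r=\eta(T-t-1)$, define
$$m_t:=M_r(x_t),\qquad p_t:=\nabla M_r(x_t),\qquad \Gamma_t:=\Delta(x_t)-m_t\ge0,$$
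$$X_t:=-\eta\langle p_t,g_t\rangle,\qquad Y_t:=\tfrac12L_t\eta^2\|g_t\|^2.$$
The $L_t$-smoothness of $M_r$ and Lemma 2(b) give
$$\Phi_{t+1}\le m_t+X_t+Y_t\le\Phi_t+\tfrac\eta2\|p_t\|^2+X_t+Y_t.\tag{8}$$
Lemma 2(c) gives
$$\tfrac\eta2\|p_t\|^2+\mathbb E_tX_t\le-\tfrac\eta4\|p_t\|^2-\tfrac\eta2L_t\Gamma_t.\tag{9}$$

Consider an outcome on which $J\le j$ and the conclusion of Lemma 3 holds. Suppose that $\Phi_n>\lambda$ for some $n\le T$, and take the first such $n$. We derive a contradiction.

Fix $t<n$. Lemma 2(a,b) gives $m_t\le\Phi_t+\eta m_t$. Hence $m_t\le2\lambda$ and $\|p_t\|^2\le4L_t\lambda$. Since $j\le\lambda u^2/(64\ell^2)$ and $u\le\ell$,
$$\theta X_t\le2\theta\sqrt{\lambda j}\le u,\qquad \theta Y_t\le\theta j/2\le u.$$
So the inequality of Lemma 3 is available at this $n$.

Next we bound its second-order terms. By (6), $\mathbb E_t\|g_t\|^2\le4\Gamma_t+S$, where $S:=8\lambda+2\sigma_\star^2$. The stepsize condition and the definition of $\lambda$ give
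$$\kappa\eta\ell S\le\frac\lambda{16}+\frac\lambda{16}=\frac\lambda8.$$
Also $\theta\|p_t\|^2+L_t\le17\ell L_t$. Therefore
$$\begin{aligned}
\kappa\,\mathbb E_t\Big[\frac\theta2X_t^2+Y_t\Big]
&\le\frac{\kappa\eta^2}2\big(\theta\|p_t\|^2+L_t\big)(4\Gamma_t+S)\\
&\le34\kappa\eta^2\ell L_t\Gamma_t+\frac{\eta\lambda}{16\ell}\big(\theta\|p_t\|^2+L_t\big)\\
&\le\frac\eta2L_t\Gamma_t+\frac\eta4\|p_t\|^2+\frac{\lambda}{16\ell}\,\eta L_t.
\end{aligned}$$
The first two terms cancel against (9). Summing (8) over $t<n$ and using Lemma 3 and (5), we obtain
$$\Phi_n\le\Phi_1+\frac\lambda{16\ell}\sum_{t<n}\eta L_t+\frac{\log(1/\delta)}\theta\le\frac\lambda2+\frac\lambda{16}+\frac\lambda4<\lambda.$$
This is a contradiction, so $\Phi_T\le\lambda$ on every such outcome. ∎

### 4.2 Proof of Theorem 1

After discarding a null set and subtracting constants, we may assume that $f(\cdot;z)\ge0=f(x^\star;z)$ for all $z$. Then $F=\Delta$ and $\|\nabla f_t(x)\|^2\le2f_t(x)$. Cocoercivity gives
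$$\|x_{t+1}-x^\star\|^2\le\|x_t-x^\star\|^2-\eta(2-\eta)\|g_t\|^2.$$
Consequently,
$$\|g_t\|\le\|x_t-x^\star\|\le D,\qquad J\le\eta^2D^2,\qquad \Delta(x_T)\le D^2/2.\tag{10}$$
The next lemma gives a second bound on $J$.

**Lemma 4.** *Suppose $\sigma_\star=0$, $\eta\le1/2$ and $\eta\log T\le1$. Let $N:=1+\log T/\log(1/\eta)$. With probability at least $1-\delta$,*
$$J\le\frac{160ND^2}{\delta T}.$$

*Proof.* Denote the right-hand side by $j$. For $t<T/2$, (5) and (10) give $L_t\eta^2\|g_t\|^2\le2D^2/T\le j$. The remaining indices are covered by the windows
$$I=\{t<T:\ \eta K<T-t\le K\},\qquad K=\eta^iT/2,\quad i=0,1,\dots$$
At most $N$ of these are nonempty. Fix one, and let $s:=\min I\ge T/2$. Note that $|I|\le K$.

For any $y$, convexity and $\|g_t\|^2\le2f_t(x_t)$ give
$$\begin{aligned}
\|x_{t+1}-y\|^2&\le\|x_t-y\|^2-2\eta\big(f_t(x_t)-f_t(y)\big)+2\eta^2f_t(x_t)\\
&\le\|x_t-y\|^2+2\eta f_t(y).
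\end{aligned}$$
Taking $y=x_s$ shows that $\|x_t-x_s\|^2\le2\eta\sum_{v\in I}f_v(x_s)$ for all $t\in I$. This is a pathwise form of the displacement bound of Schliserman and Koren (2026). By smoothness,
$$\|g_t\|^2\le2\|\nabla f_t(x_s)\|^2+2\|x_t-x_s\|^2\le4f_t(x_s)+4\eta\sum_{v\in I}f_v(x_s).$$
On $I$ we have $L_t\eta^2\le\eta/(T-t)\le1/K$. Hence
$$\max_{t\in I}L_t\eta^2\|g_t\|^2\le4\eta\max_{t\in I}\frac{f_t(x_s)}{T-t}+\frac{4\eta}K\sum_{v\in I}f_v(x_s).$$

Given $x_s$, the variables $f_t(x_s)$ for $t\in I$ are nonnegative and identically distributed, with mean $\Delta(x_s)$. Each of the two terms therefore exceeds $j/2$ with probability at most $8\eta\,\mathbb E\Delta(x_s)/j$. For the first term this follows from a union bound and (7). For the second it is Markov's inequality.

Since $s^{\eta/2}\le\sqrt e$, the bound (1) gives $\mathbb E\Delta(x_s)\le10D^2/(\eta T)$. This also holds trivially if $s=1$. So the maximum over $I$ exceeds $j$ with probability at most $160D^2/(jT)=\delta/N$. A union bound over the windows finishes the proof. ∎

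*Proof of Theorem 1.* We prove the bounds with failure probability $2\delta$. Replacing $\delta$ by $\delta/2$, and $k$ by $k+1$, then changes only $C$ and $C_k$.

Whenever $u$ satisfies the conditions of Lemma 1, that lemma, (10) and Lemma 4 give, with probability at least $1-2\delta$,
$$\Delta(x_T)\le\frac{D^2}{\eta T}+64\Big(\frac\ell u\Big)^2D^2\min\Big\{\eta^2,\frac{160N}{\delta T}\Big\}.\tag{11}$$

For a small stepsize, take $u=1$ and use $N\le\ell$ to obtain (3). For a large stepsize, (10) gives $\Delta(x_T)\le C\eta^2\ell^2D^2$. Moreover, (2) and Markov's inequality give, with probability at least $1-\delta$,
$$\Delta(x_T)\le\frac{C\omega^3\ell^3D^2}{\eta\delta T}\le\frac{C\omega^3\ell^4D^2}{\delta T}.$$
This proves (3).

For (4), take $u=(\log T)/(4k)$. Then $\ell\le(k+3)\log T$, $N\le k+1$, and
$$e^{2u}\eta\ell\le(k+3)T^{-1/(2k)}\log T.$$
So there is a threshold $T_k$ above which $u$ satisfies the conditions of Lemma 1. For $T\ge T_k$, (11) gives (4). For $T<T_k$ we have $\ell\le C_k$ and $\omega\le2$, so (4) follows from (3).

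Item (i) follows from (4) with $\max\{k,3\}$ in place of $k$. Item (ii) follows from (3), since $1/(\eta_\delta T)=\rho$ and $\min\{\eta_\delta^2,1/(\delta T)\}\le\rho$. ∎

### 4.3 Proof of Theorem 2

With noise, the distance to $x^\star$ can grow. We control it up to the first large value of $\xi_t$, and restart the analysis from there.

**Lemma 5.** *Let $h\ge R$ and $B:=10\sqrt\omega\,\ell h$. With probability at least $1-\delta$, we have $\|x_n-x^\star\|\le B$ for every $n\le T$ such that $\eta\|\xi_t\|\le h$ for all $t<n$.*

*Proof.* Cocoercivity gives $\langle g_t-\xi_t,x_t-x^\star\rangle\ge\|g_t-\xi_t\|^2$. Young's inequality gives $\|g_t\|^2\le\frac2\eta\|g_t-\xi_t\|^2+\omega\|\xi_t\|^2$. Together they imply
$$\|x_{t+1}-x^\star\|^2\le\|x_t-x^\star\|^2+X_t+Y_t,$$
where $X_t:=-2\eta\langle\xi_t,x_t-x^\star\rangle$ and $Y_t:=\omega\eta^2\|\xi_t\|^2$. Note that $\mathbb E_tX_t=0$.

Work on the event of Lemma 3 with $u=1$ and $\theta=2\ell/B^2$. Suppose $n$ is the first index violating the claim. For $t<n$ we have $\|x_t-x^\star\|\le B$ and $\eta\|\xi_t\|\le h$. Hence
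$$\theta X_t\le\frac{4\ell h}B\le1,\qquad \theta Y_t\le\frac{2\ell\omega h^2}{B^2}\le1,\qquad \mathbb E_t\Big[\frac\theta2X_t^2+Y_t\Big]\le(4\ell+\omega)\eta^2\sigma_\star^2.$$
It follows that
$$\|x_n-x^\star\|^2\le D^2+e^2(4\ell+\omega)\eta^2\sigma_\star^2T+\frac{B^2}2\le37\omega\ell h^2+\frac{B^2}2<B^2,$$
a contradiction. ∎

*Proof of Theorem 2.* Let $A:=\min\{\eta^2G^2,\eta\sigma_\star^2/\delta\}$. Then $Q=\min\{Q_1,Q_2\}$, where
$$Q_1:=\frac{R^2}{\eta T}+\frac{R^2}{\delta T}+A,\qquad Q_2:=\frac{R^2}{\eta T}+\eta^2R^2+A.$$
It suffices to show, for each $i$, that $\Delta(x_T)\le C\omega^4\ell^6Q_i$ with probability at least $1-4\delta$. Rescaling $\delta$ then affects only $C$.

*A bound for small stepsizes.* We have $J\le2J^\star+2J^\circ$, where
$$J^\star:=\max_{t<T}L_t\eta^2\|\xi_t\|^2,\qquad J^\circ:=\max_{t<T}L_t\eta^2\|g_t-\xi_t\|^2.$$
Almost surely $J^\star\le\eta^2G^2$. By (5) and (7), also $\Pr(J^\star>\eta\sigma_\star^2/\delta)\le\delta$. Thus $J^\star\le A$ with probability at least $1-\delta$. Fix any deterministic $j^\circ\ge0$. By Lemma 1 with $u=1$, outside an event of probability at most $2\delta$,
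$$J^\circ\le j^\circ\quad\Longrightarrow\quad\Delta(x_T)\le C\ell^2\Big(\frac{R^2}{\eta T}+A+j^\circ\Big).\tag{12}$$

*The bound by $Q_1$.* By (2), $\mathbb E\Delta(x_t)\le C\omega^4\ell^3R^2/(\eta t)$ for all $t\le T$. For a large stepsize, the claim follows from Markov's inequality and $1/\eta\le10^3\ell$. For a small stepsize, (5) and (6) give
$$\mathbb EJ^\circ\le\sum_{t<T}\frac{2\eta\,\mathbb E\Delta(x_t)}{T-t}\le C\ell^3\sum_{t<T}\frac{R^2}{t(T-t)}\le\frac{C\ell^4R^2}T.$$
The claim then follows from Markov's inequality and (12) with $j^\circ=C\ell^4R^2/(\delta T)$.

*The bound by $Q_2$.* Set $h:=\max\{R,\eta G\}$ if $A=\eta^2G^2$, and $h:=R$ otherwise. In both cases $h^2\le R^2+A$. The radius in Lemma 5 therefore satisfies $\eta^2B^2\le400\omega\ell^2Q_2$. We split the event of that lemma into two parts.

On the first part, $\eta\|\xi_t\|\le h$ for all $t<T$, so $\|x_t-x^\star\|\le B$ for all $t\le T$. For a small stepsize, smoothness gives $J^\circ\le\eta^2B^2$, and we apply (12) with $j^\circ=\eta^2B^2$. For a large stepsize, $\Delta(x_T)\le B^2/2\le C\ell^2\eta^2B^2$. Either way, $\Delta(x_T)\le C\omega\ell^4Q_2$ on this part, except with probability $2\delta$.

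On the second part, $\eta\|\xi_t\|>h$ for some $t<T$. This has probability zero if $A=\eta^2G^2$, so assume $h=R$ and $A=\eta\sigma_\star^2/\delta$. Considering the first such time shows that this part is contained in $H:=\bigcup_{s<T}H_s$, where
$$H_s:=\{\eta\|\xi_s\|>R,\ \|x_s-x^\star\|\le B\}.$$
On $H_s$ we have $\|g_s\|\le B+\|\xi_s\|$. Hence
$$\|x_{s+1}-x^\star\|\le3B+\eta\|\xi_s\|\le31\sqrt\omega\,\ell\eta\|\xi_s\|,\qquad \sigma_\star^2\le\frac{R^2}{\eta^2T}\le\frac{\|\xi_s\|^2}{T-s}.$$
The event $H_s$ is determined by $z_1,\dots,z_s$. Given these samples, $x_T$ is iterate number $T-s$ of a fresh run started at $x_{s+1}$. Applying (2) to that run gives, on $H_s$,
$$\mathbb E[\Delta(x_T)\mid z_1,\dots,z_s]\le C\ell^3\Big(\frac{\omega^3\|x_{s+1}-x^\star\|^2}{\eta(T-s)}+\omega^4\eta\sigma_\star^2\Big)\le C\omega^4\ell^5\,\frac{\eta\|\xi_s\|^2}{T-s}.$$
Taking expectations and summing over $s$ yields $\mathbb E[\Delta(x_T)\mathbf 1_H]\le C\omega^4\ell^6\eta\sigma_\star^2$. By Markov's inequality, $\Delta(x_T)\mathbf 1_H\le C\omega^4\ell^6A$ except with probability $\delta$. Including Lemma 5, the total failure probability is at most $4\delta$.

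*The tuned stepsizes.* Both satisfy $\eta\le\eta_\delta\le1$, so $\min\{\eta^2,1/(\delta T)\}\le\rho$. Item (i) follows by substitution in
$$Q\le\frac{D^2}{\eta T}+D^2\rho+\frac{3\eta\sigma_\star^2}\delta.$$
In item (ii) we have $R^2\le2D^2$ and $\eta^2G^2\le D^2/T\le D^2\rho$. Hence $Q\le2D^2/(\eta T)+3D^2\rho$, which gives the claim. ∎

### 4.4 Proof of Theorem 3

It suffices to construct $(\beta/2)$-smooth instances, since halving $\beta$ changes $Q$ by a factor of at most $8$. After normalizing, we may thus assume $\beta=1$, $\eta\le1$ and $\eta T\ge4$. Since $R^2/(\eta T)=D^2/(\eta T)+\eta\sigma_\star^2$, the quantity $Q$ is a sum of four terms. We give an instance for each term; the one for the largest term proves the theorem. In all instances $x^\star=0$.

**The initialization term.** Take the deterministic loss $\frac\mu2x^2$ with $\mu=\min\{1,1/(2\eta T)\}$, and start at $x_1=D$. Then $x_T=(1-\eta\mu)^{T-1}D\ge D/2$, so
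$$\Delta(x_T)\ge\frac{D^2}8\min\Big\{1,\frac1{2\eta T}\Big\}.\tag{13}$$
This holds for every $\eta>0$.

**Randomness in the other instances.** A sample is $z=(\chi,\zeta)$, where $\zeta$ is a uniform sign and $\chi$ is an independent Bernoulli variable with mean $q:=100\delta\eta\le\frac12$. We call step $t$ *marked* if $\chi_t=1$.

The *final window* consists of the steps $T-w,\dots,T-1$, where $w:=\lceil1/(2\eta)\rceil$. We have
$$w\le\frac1\eta\le\frac T4,\qquad T-w-1\ge\frac T2,\qquad (1-\eta)^{w-1}\ge\frac12.$$
The final window contains a mark with probability at least $1-e^{-50\delta}\ge25\delta$.

If $V=v_0+\sum_sv_s\zeta_s$ has deterministic coefficients, then $\mathbb EV^4\le3(\mathbb EV^2)^2$. The Paley–Zygmund inequality gives
$$\Pr\Big(V^2\ge\tfrac12\big(v_0^2+\textstyle\sum_sv_s^2\big)\Big)\ge\tfrac1{12}.\tag{PZ}$$
We apply this conditionally on the marks.

**The two additive terms.** Let $f(x;z)=\frac12x^2+\alpha\chi\zeta x$ with $\alpha=\min\{G,\sigma_\star/\sqrt q\}$, and start at $x_1=D$. The noise constraints hold, and
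$$x_T=(1-\eta)^{T-1}D-\eta\alpha\sum_{s<T}(1-\eta)^{T-1-s}\chi_s\zeta_s.$$
A mark in the final window produces a coefficient of magnitude at least $\eta\alpha/2$. By (PZ), with probability at least $25\delta/12$,
$$\Delta(x_T)\ge\frac{\eta^2\alpha^2}{16}\ge c\min\Big\{\eta^2G^2,\frac{\eta\sigma_\star^2}\delta\Big\}.$$
Now take instead $\chi\equiv1$ and $\alpha=\sigma_\star$. There are then at least $w\ge1/(2\eta)$ such coefficients. Hence $\Delta(x_T)\ge\eta\sigma_\star^2/32$ with probability at least $1/12>\delta$.

**The multiplicative term.** Write $x=(a,b)$ and start at $x_1=(D,0)$. Let $\epsilon:=\min\{1,(4\eta qT)^{-1/2}\}$ and
$$f(x;z)=(1-\chi)\frac{b^2}2+\chi\,\frac{(\epsilon a-b)^2}{2(1+\epsilon^2)}+\sigma_\star\zeta a.\tag{14}$$
These losses are convex and $1$-smooth, with $\|\nabla f(0;z)\|=\sigma_\star$. Since $q\le\frac12$, we have $\Delta(x)\ge b^2/4$.

First consider the dynamics without the term $\sigma_\star\zeta a$. An unmarked step fixes $a$ and multiplies $b$ by $1-\eta$. With $v:=\epsilon a-b$, a marked step acts as
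$$a\mapsto a-\frac{\eta\epsilon v}{1+\epsilon^2},\qquad b\mapsto b+\frac{\eta v}{1+\epsilon^2},\qquad v\mapsto(1-\eta)v.$$
Both steps preserve the cone $0\le b\le\epsilon a$. Within this cone, a marked step produces a point $(a',b')$ with
$$a'\ge(1-\eta\epsilon^2)a,\qquad b'\ge\max\{b,\ \eta\epsilon a/2\}.$$

Let $E$ be the event that there are at most $2qT$ marks before the final window and at least one inside it. Markov's inequality and independence give $\Pr(E)\ge25\delta/2$.

Let $\gamma_s$ be the second coordinate at time $T$ of the noiseless trajectory that equals $(1,0)$ at time $s$. It depends only on the marks. Suppose $E$ holds and $s\le T-w$. Just before the first mark in the final window, this trajectory has $a\ge1-2qT\eta\epsilon^2\ge\frac12$. Just after it, $b\ge\eta\epsilon/4$. At most $w-1$ steps remain, so $\gamma_s\ge\eta\epsilon/8$.

By linearity, the second coordinate of the actual iterate is
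$$b_T=D\gamma_1-\eta\sigma_\star\sum_{s<T}\gamma_{s+1}\zeta_s.$$
On $E$, the squared coefficients sum to at least
$$(\eta\epsilon/8)^2\big(D^2+\eta^2\sigma_\star^2(T-w-1)\big)\ge\eta^2\epsilon^2R^2/128.$$
By (PZ), with probability at least $25\delta/24>\delta$,
$$\Delta(x_T)\ge c\,\eta^2\epsilon^2R^2=cR^2\min\Big\{\eta^2,\frac1{400\delta T}\Big\}.\qquad∎$$

## A Proofs of Section 3

We normalize $\beta=D=1$.

*Proof of Corollary 4.* (i) The upper bound is (4) with $\eta=\eta_\delta$ and $k=\max\{3,1/a\}$. For the lower bound, use (13) if $\eta\le T^{-1/3}$, and Theorem 3 otherwise.

(ii) Let $\bar\eta:=(k^2T)^{-1/3}$, so that $1/(\bar\eta T)=k^2\bar\eta^2=(k/T)^{2/3}$. For the upper bound, take $\eta=\bar\eta$ and $u=\frac1{20}\log T$. We have $\ell\le2k\log T$ and
$$e^{2u}\eta\ell\le2T^{1/10}(k/T)^{1/3}\log T\le2T^{-1/15}\log T.$$
So Lemma 1 applies for large $T$, and (10) allows $j=\bar\eta^2$. Since $\ell/u\le40k$, it gives $\Delta(x_T)\le C(k/T)^{2/3}$ with probability at least $1-\delta$.

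For the lower bound, (13) covers $\eta\le\bar\eta$. For $\eta>\bar\eta$, it suffices to force risk $c\min\{1,k^2\eta^2\}$ with probability greater than $T^{-k}$. As in Section 4.4, we may assume $\eta\le1$ at the cost of a constant.

Use (14) with $\sigma_\star=0$, $\epsilon=1$ and $q=1/T$, and let $n:=\lfloor k\rfloor-1\ge k/3$. With probability at least $T^{-n}/e>T^{-k}$, the marked steps are exactly the last $n$. The iterate then stays at $(1,0)$ until these steps. Each of them preserves $a+b$ and multiplies $a-b$ by $1-\eta$. Thus
$$b_T=\tfrac12\big(1-(1-\eta)^n\big)\ge\tfrac14\min\{1,n\eta\},$$
and $\Delta(x_T)\ge b_T^2/4$ gives the claim. ∎

*Proof of Corollary 5.* The $p$-th moment is the integral over $\delta\in(0,1)$ of the $p$-th power of the $(1-\delta)$-quantile. The upper bound follows from (3), Minkowski's inequality, and
$$\int_0^1\ell^{4p}\min\Big\{\eta^2,\frac1{\delta T}\Big\}^pd\delta\le\eta^{2p-2}\int_0^1\ell^{4p}\min\Big\{1,\frac1{\delta T}\Big\}d\delta\le C_p\,\eta^{2p-2}\frac{\log^{4p+1}(eT)}T.$$
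For the lower bound, (13) gives the first term. If $\eta^2T\ge200$, Theorem 3 with $\delta=1/(\eta^2T)$ gives the second. Otherwise the second term is at most $200/T$, and the first dominates it up to a constant. ∎

## B Technical lemmas

*Proof of Lemma 2.* The bounds $0\le M_r\le\Delta$ follow from the definition. We use the following standard facts (Bauschke and Combettes, 2017, Chapter 12). The function $M_r$ is convex and differentiable. For $r>0$, the minimizer $y$ in its definition satisfies $p=(x-y)/r=\nabla F(y)$. Finally,
$$M_{r+\eta}(x)=\min_v\Big\{M_r(x+v)+\frac{\|v\|^2}{2\eta}\Big\}.$$

Smoothness is immediate for $r=0$. For $r>0$, let $x',y',p'$ be a second such triple. Cocoercivity of $\nabla F$ gives
$$\langle p-p',x-x'\rangle=\langle p-p',y-y'\rangle+r\|p-p'\|^2\ge(1+r)\|p-p'\|^2.$$
Hence $M_r$ is $L$-smooth. Since it attains its minimum value $0$ at $x^\star$, part (a) follows.

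For (b), insert $M_r(x+v)\ge M_r(x)+\langle p,v\rangle$ into the formula for $M_{r+\eta}$ and minimize over $v$.

Part (c) is trivial for $r=0$. For $r>0$, monotonicity of $\nabla F$ and $x-y=rp$ give $\langle p,\nabla F(x)\rangle\ge\|p\|^2$. Convexity gives
$$\langle p,\nabla F(x)\rangle\ge\frac{\Delta(x)-\Delta(y)}r=\frac{\Delta(x)-M_r(x)}r+\frac12\|p\|^2.$$
Average these two inequalities and use $1/r\ge L$. ∎

*Proof of Lemma 3.* For $a\le u$ and $0\le b\le u$, Taylor's theorem gives
$$e^{a+b}=e^a+e^a(e^b-1)\le1+a+e^{2u}\big(a^2/2+b\big).$$
The right-hand side is positive for all $a\in\mathbb R$ and $b\ge0$. It therefore bounds $e^{a+b}\mathbf 1\{a\le u,\ b\le u\}$ for all such $a,b$.

Let $\mu_t:=\mathbb E_t[X_t+e^{2u}(\frac\theta2X_t^2+Y_t)]$. Taking $a=\theta X_t$ and $b=\theta Y_t$ gives
$$\mathbb E_t\big[e^{\theta(X_t+Y_t)}\mathbf 1\{\theta X_t\le u,\ \theta Y_t\le u\}\big]\le1+\theta\mu_t\le e^{\theta\mu_t}.$$
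Hence
$$Z_n:=\prod_{t<n}e^{\theta(X_t+Y_t-\mu_t)}\mathbf 1\{\theta X_t\le u,\ \theta Y_t\le u\}$$
is a nonnegative supermartingale with $Z_1=1$. By Ville's maximal inequality, $\max_{n\le T}Z_n\le1/\delta$ with probability at least $1-\delta$. Taking logarithms at any $n$ for which all the indicators equal one gives the claim. ∎
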